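\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\yh}{\hat{y}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{Structured Prediction: From Gaussian Restarts to Valid Bounds\\ for the Maximum Loss Over Random Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured predictors are often trained against a few random outputs instead of all outputs. Honorio and Jaakkola \cite{HJ} stated that the resulting loss bounds the Gibbs decoder distortion, for sparse parameters and under three assumptions on the proposal distribution. We show that those assumptions do not suffice, and we construct a proposal for which a stronger inequality holds. The proposal runs greedy local search around a Gaussian center. Our bound needs neither sparsity nor the three assumptions, has no error term due to sampling, and decays as $\widetilde O(1/n)$ when the sampled loss is zero. It covers features of any order on the bases of any matroid, and a slower variant covers directed spanning trees. For dense models on $v$ elements, where inference is NP-hard, $O(v\log(nv))$ random outputs per example suffice. In general their number is exponential in a spectral measure of the interactions, which is unavoidable under Gap-ETH. The bound also extends to approximate inference on test data, a question left open in \cite{HJ}.
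\end{abstract}

\section{Introduction}

Many learning tasks ask for a combinatorial object: a tag for every word of a sentence, a parse tree, or a subset of the nodes of a network. Accurate models let the pieces of the object interact, and finding the best object is then usually intractable. This affects training as well as prediction, because margin losses compare the correct output with all its competitors.

We work in the framework of \cite{McA,HJ}. A training set $S$ consists of $n\ge8$ independent pairs $(x,y)$ from a distribution $D$. The label $y$ belongs to a set $\Y(x)\subseteq\{0,1\}^v$ of feasible outputs, each of which is a subset of $v\ge2$ \emph{elements}, such as arcs or word--tag pairs. We write $|u|=\norm{u}_1$, so that $|y-y'|=\norm{y-y'}_2^2$ for outputs $y,y'$. A feature map $\phi(x,y)\in\R^\ell$ and a parameter $w\in\R^\ell$ define the decoder
\[
f_w(x)=\argmax_{y\in\Y(x)}\ \phi(x,y)\cdot w ,
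\]
with ties broken by a fixed rule. Errors are measured by a distortion $d(y,y')\in[0,1]$ with $d(y,y)=0$. We assume that $d$ depends on $y'$ only through $|y-y'|$, as do all the distortions in the examples of \cite{HJ}. For $\alpha>0$ and $Q(w)=N(\alpha w,I)$, the Gibbs decoder distortion is
\[
L(Q(w),D)=\E_{(x,y)\sim D}\,\E_{w'\sim Q(w)}\,d(y,f_{w'}(x)).
\]

Let $m(x,y,y',w)=(\phi(x,y)-\phi(x,y'))\cdot w$ and $H(x,y,y')=|\phi(x,y)-\phi(x,y')|$. Motivated by \cite{Z14,Z15}, Honorio and Jaakkola draw a set $T$ of random outputs for each training pair and study
\begin{equation}\label{eq:LH}
\Lh_H(w)=\frac1n\sum_{(x,y)\in S}\max_{\yh\in T}\ d(y,\yh)\,1\big(m(x,y,\yh,w)\le H(x,y,\yh)\big).
\end{equation}
We ask for a margin of $\kappa>0$ per changed element, in the manner of \cite{TGK}:
\begin{equation}\label{eq:Lk}
\begin{aligned}
M_\kappa(w,x,y;T)&=\max_{\yh\in T}\ d(y,\yh)\,1\big(m(x,y,\yh,w)\le\kappa|y-\yh|\big),\\
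\Lh_\kappa(w)&=\frac1n\sum_{(x,y)\in S}M_\kappa(w,x,y;T).
\end{aligned}
\end{equation}
We omit $T$ when $T=\Y(x)$. If $H(x,y,y')\ge\kappa|y-y'|$ on the training pairs, then $\Lh_\kappa\le\Lh_H$, and our bounds hold for eq.~\eqref{eq:LH} as well.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:random}. It divides the margin in two. One half absorbs the Gaussian perturbation (Section~\ref{sec:all}), and the other half absorbs the error of a randomized local search. As a result, the sampled loss at margin $\kappa$ dominates the loss over all outputs at margin $\kappa/2$, on every example and for every $w$ at once. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} shows that the exponent in the cost of the search is optimal up to a constant factor.

\section{From PAC-Bayes to Half the Margin Over All Structured Outputs}\label{sec:all}

This section contains the statistical part of the argument, which is a variant of McAllester's bound \cite{McA}. Call $(\alpha,\kappa)$ \emph{admissible} if, for all $x$ and $y\in\Y(x)$,
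\begin{equation}\label{eq:adm}
\P_{g\sim N(0,I)}\Big[(\exists\yh\in\Y(x))\ \ g\cdot(\phi(x,\yh)-\phi(x,y))>\tfrac12\alpha\kappa|y-\yh|\Big]\le\frac1n .
\end{equation}
This only requires the product $\alpha\kappa$ to be large enough.

\begin{claim}[Admissible scales]\label{clm:adm}
The pair $(\alpha,\kappa)$ is admissible in each of the following cases:
\begin{enumerate}
\item[(a)] $\norm{\phi(x,y)-\phi(x,y')}_2^2\le\sigma^2|y-y'|$ for all $x,y,y'$, and $\alpha\kappa\ge\sigma\sqrt{8\log(2nv)}$;
\item[(b)] $H(x,y,y')\le\sigma|y-y'|$ for all $x,y,y'$, and $\alpha\kappa\ge\sigma\sqrt{8\log(2n\ell)}$.
\end{enumerate}
\end{claim}

For $\delta\in(0,1)$, define a complexity $C$ and an increasing function $B$ by
\[
C=\frac{\alpha^2\norm{w}_2^2/2+\log(4\sqrt n/\delta)}{n},\qquad
B(a)=a+\frac1n+\min\left(\sqrt{\frac C2},\ \sqrt{2\Big(a+\frac1n\Big)C}+2C\right).
\]

\begin{theorem}[after \cite{McA}]\label{thm:all}
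With probability at least $1-\delta/2$ over $S$, for all $w\in\R^\ell$ and all admissible $(\alpha,\kappa)$,
\[
L(Q(w),D)\le B\Big(\frac1n\sum_{(x,y)\in S}M_{\kappa/2}(w,x,y)\Big).
\]
\end{theorem}
(All proofs are in Appendix~\ref{app}.)

The right-hand side still maximizes over all of $\Y(x)$. We remove this maximization next.

\section{From Half the Margin to the Maximum Loss Over Random Structured Outputs}\label{sec:random}

We first recall Theorem~2 of \cite{HJ}. It assumes that a draw $y'$ from the proposal has the following properties:
\begin{enumerate}
\item[(i)] $d(y,y')=1$ with probability at least $1-\beta$;
\item[(ii)] the mean of the $\ell_1$-normalized vector $\phi(x,y)-\phi(x,y')$ has Euclidean norm at most $1/(2\sqrt n)$;
\item[(iii)] its law depends on $w$ only through the ranking of $\Y(x)$ by score.
\end{enumerate}
Let $|\Y(x)|\le r$, $\tau=\max(1/\log(1/\beta),32\norm{w}_2^2)$ and $|T|=\lceil\frac\tau2\log n\rceil$, and take $\alpha$ equal to $\alpha_0=\sqrt{2\log(2n\ell/\norm{w}_2^2)}$. The assertion is that, with probability $1-\delta$, all $\mathfrak s$-sparse $w$ satisfy
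\begin{equation}\label{eq:HJ}
\begin{aligned}
L(Q(w),D)\le{}&\Lh_H(w)+\frac{\norm{w}_2^2}{n}+\sqrt{\frac{\alpha_0^2\norm{w}_2^2/2+\log(2n/\delta)}{2(n-1)}}+\frac1{\sqrt n}\\
&+\tau\sqrt{\frac{\mathfrak s\log(\ell+1)\log^3(n+1)}n}+3\sqrt{\frac{\mathfrak s\log(\ell n^2r^2)+\log(4/\delta)}n},
\end{aligned}
\end{equation}
where $3\le\mathfrak s\le\frac9{20}\sqrt{\ell+1}$. Any improvement has to change the hypotheses, for the following reason.

\begin{claim}[Conditions (i)--(iii) do not suffice]\label{clm:false}
There are a distribution $D$, a parameter $w$ and, for each large $n$, a proposal of full support satisfying (i)--(iii) with $\beta=1/2$, such that the left side of eq.~\eqref{eq:HJ} tends to $1$, while the right side is at most $1/2+o(1)$ with probability tending to $1$.
\end{claim}

The proof in \cite{HJ} bounds the probability of an intersection from below by the smaller of the two probabilities. A union bound repairs this step when $\beta+e^{-1/(32\norm{w}_2^2)}<1$, after adjusting $|T|$. (As we recall, the proceedings version of \cite{BH} argues in this way.) The repaired argument, however, shows that each maximum in eq.~\eqref{eq:LH} equals one with probability $1-1/\sqrt n$. The resulting bound is then at least one in expectation.

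We will construct the proposal ourselves. Our first assumption concerns only the output space. For a reference output $y$, define the sphere $\Y_t=\{z\in\Y(x):|z-y|=t\}$.

\begin{assumption}[Short edges]\label{asm:edges}
There is an integer $q\ge1$ such that, for all $x$, $y\in\Y(x)$ and $t$, adjacent vertices of the polytope $\conv\Y_t$ differ in at most $q$ coordinates.
\end{assumption}

A \emph{local change} replaces $z\in\Y_t$ by some $z'\in\Y_t$ with $|z-z'|\le q$. Under Assumption~\ref{asm:edges}, greedy local changes maximize every \emph{linear} function on $\Y_t$. The bases of every matroid satisfy the assumption with $q=4$ (Claim~\ref{clm:matroid}).

The second assumption measures how far the score is from linear. For a positive semidefinite matrix $G$, write $\norm{u}_G=\sqrt{u^\top Gu}$.

\begin{assumption}[Interaction matrix]\label{asm:G}
For each $w$ and $x$ we are given a differentiable $F:\R^v\to\R$ with $F(z)=\phi(x,z)\cdot w$ on $\Y(x)$, and a positive semidefinite $G\in\R^{v\times v}$, such that for all $z,z'\in\Y(x)$,
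\[
\big|F(z')-F(z)-\nabla F(z)\cdot(z'-z)\big|\le\norm{z'-z}_2\,\norm{z'-z}_G .
\]
\end{assumption}

This excludes no feature map. Every function on $\{0,1\}^v$ is a polynomial, and Claim~\ref{clm:poly} gives an explicit $G$ for every polynomial. For a pairwise score with quadratic part $z^\top Az$, where $A$ is symmetric, one can take $G=A^2$.

Put $\eps=\kappa/12$. Let $\lambda_1\ge\dots\ge\lambda_v$ be the eigenvalues of $G$, with orthonormal eigenvectors $U_1,\dots,U_v$, and let $k$ be the number of eigenvalues above $\eps^2$. Call an element $i$ \emph{heavy} if $G_{ii}>\eps^2/q$, and list the heavy elements as $i_1<\dots<i_h$. The cost of our method is governed by
\[
K=h+J,\qquad J=\sum_{i=1}^kj_i,\qquad j_i=\lceil\log_4(\lambda_i/\eps^2)\rceil\ge1 .
\]
Since $h\le q\tr G/\eps^2$ and $j_i\le\lambda_i/\eps^2$, we have
\begin{equation}\label{eq:K}
K\le144(q+1)\tr G/\kappa^2 .
\end{equation}

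A \emph{seed} is a triple $(t,\xi,s)$ of independent variables, with $t$ uniform on $\{1,\dots,v\}$, $\xi\sim N(0,I_v)$, and $s$ uniform on $\{0,1\}^v$. Algorithm~\ref{alg} turns a seed into an output. Its unspecified choices may follow any fixed rule.

\begin{algorithm}[H]
\caption{Greedy local search around a Gaussian center}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w$, $x$, a reference output $y\in\Y(x)$, a margin $\kappa$, and a seed $(t,\xi,s)$.
\STATE If $\Y_t$ is empty, return $y$. Otherwise take any $z\in\Y_t$.
\STATE Set $c=y+\sqrt{t/k}\,\sum_{i\le k}\xi_iU_i$ (with $c=y$ if $k=0$), and $\Psi(\cdot)=F(\cdot)-\norm{\cdot-c}_G^2/(2\eps)$.
\STATE While some local change increases the number of $p\le h$ with $z_{i_p}=s_p$, make it.
\STATE While some local change fixes all heavy coordinates and increases $\Psi$ by more than $\eps/2$, make it.
\STATE \textbf{Output:} $z$.
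\end{algorithmic}
\end{algorithm}

Each training pair receives its own sequence of independent seeds. Let $T_\kappa(w,x,y)$ consist of the outputs of Algorithm~\ref{alg} on the first
\[
N_K=\big\lceil v\,16^K\big(5K+\log(4nv/\delta)\big)\big\rceil
\]
seeds, where $K$ is computed from $(w,x,\kappa)$. For fixed $w$ and $\kappa$, this is an i.i.d.\ sample from a proposal distribution. The same seeds serve all $w$, so the parameter may be chosen after seeing them.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:edges} and~\ref{asm:G} hold, and use $T=T_\kappa(w,x,y)$ in eq.~\eqref{eq:Lk}. With probability at least $1-\delta$ over $S$ and the seeds, the following hold for all $w\in\R^\ell$ and all $\kappa>0$. Every $(x,y)\in S$ satisfies
\begin{equation}\label{eq:sandwich}
M_{\kappa/2}(w,x,y)\ \le\ M_\kappa(w,x,y;T)\ \le\ M_\kappa(w,x,y),
\end{equation}
and for every $\alpha$ such that $(\alpha,\kappa)$ is admissible,
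\begin{equation}\label{eq:main}
L(Q(w),D)\ \le\ \Lh_\kappa(w)+\frac1n+\min\left(\sqrt{\frac C2},\ \sqrt{2\Big(\Lh_\kappa(w)+\frac1n\Big)C}+2C\right).
\end{equation}
Moreover, on a fixed input and a random seed, Algorithm~\ref{alg} makes at most $h+2\Omega/\eps+4v\lambda_1/\eps^2$ local changes in expectation, where $\Omega=\max_{\Y(x)}F-\min_{\Y(x)}F$.
\end{theorem}

The proof has a deterministic part and a stochastic part. The quadratic penalty makes $\Psi$ concave up to an error of $\eps/2$ per changed element. Local search therefore competes with every output that is close to $c$ in $\norm{\cdot}_G$ and agrees with $s$ on the heavy elements. We then show that the seeds meet every member of a fixed family of boxes, which supplies a suitable seed for every output. This event does not involve $w$, so uniformity over $w$ has no statistical cost.

To compare with eq.~\eqref{eq:HJ}, suppose that $H\ge\kappa|y-y'|$ and that $(\alpha_0,\kappa)$ is admissible. Claim~\ref{clm:dense} verifies both conditions for dense instances of the feature map used in the experiments of \cite{HJ}. Then eq.~\eqref{eq:main} gives, for the same Gaussian and the same loss,
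\[
L(Q(w),D)\le\Lh_H(w)+\frac1n+\sqrt{\frac{\alpha_0^2\norm{w}_2^2/2+\log(4\sqrt n/\delta)}{2n}}\qquad\text{with no sparsity requirement on }w.
\]
The second line of eq.~\eqref{eq:HJ} has disappeared, and what remains is smaller than its first line.

\paragraph{Inference on Test Data.}
The analysis of approximate inference at test time was left open in \cite{HJ}. Our proposal yields a decoder $\tilde f_w$ that uses neither the label nor exact inference. Draw one fresh sequence of seeds and start from any $z\in\Y(x)$. As long as some $z'\in T_{\kappa/4}(w,x,z)$ has $F(z')-F(z)>\frac\kappa8|z'-z|$, move to $z'$. Return the final $z$. There are at most $8\Omega/\kappa$ moves.

\begin{theorem}\label{thm:test}
In the setting of Theorem~\ref{thm:main}, fix $\alpha$ and $\kappa$ such that $(\alpha,\kappa/4)$ is admissible. With probability at least $1-\delta$ over $S$ and the training seeds, for all $w\in\R^\ell$,
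\[
\max\Big(\E\,d(y,f_w(x)),\ \E\,d(y,\tilde f_w(x))\Big)\le B\big(\Lh_\kappa(w)\big)+\frac2n .
\]
The expectations are over $(x,y)\sim D$ and the seeds of the decoder.
\end{theorem}

\section{Examples}\label{sec:examples}

We treat the two assumptions in turn, and then work out a model with NP-hard inference.

\subsection{Examples for the Short Edges Assumption}

\begin{claim}[Matroid bases]\label{clm:matroid}
If $\Y(x)$ is the set of bases of a matroid, Assumption~\ref{asm:edges} holds with $q=4$. If $\Y(x)=\{0,1\}^v$, it holds with $q=2$. In both cases, line~2 of Algorithm~\ref{alg} and each search for a local change take polynomially many membership tests and evaluations of $\Psi$.
\end{claim}

Matroid bases include labelings of positions by tags, sets of $b$ elements, and undirected spanning trees. They also include directed acyclic graphs that respect a given node order and have a prescribed number of parents at each node.

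Directed spanning trees with no given order are not the bases of a matroid. For them we use a slower search.

\begin{claim}[Directed spanning trees]\label{clm:trees}
Let $\Y(x)$ be the set of directed spanning trees of a digraph with $v$ arcs. Suppose that Assumption~\ref{asm:G} holds, and let $\Gamma=\max_{z\in\Y(x)}\norm{\nabla F(z)}_\infty$. In deterministic time $v^{O(J+1)}\,\mathrm{poly}(1+\Gamma/\kappa)$, one can find in each nonempty $\Y_t$ a tree $z$ with $F(z)\ge\max_{\Y_t}F-\kappa t/2$. If $T_\kappa(w,x,y)$ consists of these trees, then eqs.~\eqref{eq:sandwich} and~\eqref{eq:main} and Theorem~\ref{thm:test} remain valid.
\end{claim}

\subsection{Examples for the Interaction Matrix Assumption}

\begin{claim}[Scores of any order]\label{clm:poly}
Let $F(z)=\sum_{|V|\le a}\theta_V\prod_{i\in V}z_i$, and suppose that feasible outputs have at most $b$ elements. Then Assumption~\ref{asm:G} holds with a matrix $G$, computable in time $v^{O(a)}$, such that
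\[
\tr G=\frac{a-1}4\sum_{|V|\ge2}\frac{|V|(|V|-1)\,b^{|V|-2}}{(|V|-2)!}\,\theta_V^2 .
\]
\end{claim}

First-order weights do not contribute. For a pairwise model with one feature per pair, $\tr G\le\norm{w}_2^2/2$, and so $K=O(\norm{w}_2^2/\kappa^2)$ when $q$ is constant. For any fixed order $a$, bounded coefficients and a margin $\kappa$ of order $v^{a-1}$, we get $K=O(1)$.

\subsection{An Example with Intractable Inference}

Let $x$ be a graph on $v$ nodes, let $\Y(x)$ consist of the sets of $b$ nodes, and let $\phi_{ij}(x,y)=x_{ij}y_iy_j$ for $i<j$, so that $\ell=\binom v2$. This is the model for cardinality-constrained sets in the experiments of \cite{HJ}. Inference is NP-hard even when $x$ is complete, $b=v/2$ and $w$ is binary, since it then contains the clique problem.

\begin{claim}[Dense pairwise model]\label{clm:dense}
Suppose that, almost surely, every node of $y$ has at least $\rho v$ neighbors in $y$. Let $\kappa=\rho v/4$ and $\norm{w}_\infty\le W$.
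\begin{enumerate}
\item[(a)] $K\le2880\,W^2/\rho^2$, and almost surely $H(x,y,y')\ge\kappa|y-y'|$ for all $y'$.
\item[(b)] The pair $(\alpha,\kappa)$ is admissible if $\alpha^2\ge128\log(2nv)/(\rho^2v)$. This includes $\alpha=\alpha_0$ when $2n\ge W^4$ and $\rho^2v\ge128(1+\log v)$.
\item[(c)] If every node outside $y$ has degree below $\rho v/6$, then $w=(2,\dots,2)$ has $M_\kappa(w,x,y)=0$.
\end{enumerate}
\end{claim}

For fixed $W$ and $\rho$, we therefore need $O(v\log(nv/\delta))$ random outputs per example, and each takes expected polynomial time. The smallest $\alpha$ in (b) gives $C=O(v\log(nv/\delta)/n)$. Under (c), the whole right side of eq.~\eqref{eq:main} has this order. Our bound is thus small once $n\gg v\log v$, whereas the term $\norm{w}_2^2/n$ in eq.~\eqref{eq:HJ} alone requires $n\gg v^2$.

\section{Discussion}\label{sec:discussion}

We now examine the cost of our proposal, relate it to earlier work, and list what remains open.

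\paragraph{Computational Complexity of a Valid Proposal.}
For pairwise models on $\{0,1\}^v$, Theorem~\ref{thm:main} spends $2^{O(\norm{w}_2^2/\kappa^2)}$ time, up to polynomial factors. This exponent cannot be improved beyond its constant under the randomized Gap Exponential Time Hypothesis (Gap-ETH) \cite{Din,MR}. The hypothesis states that, for some $\eta,\gamma_0\in(0,1)$, no bounded-error algorithm running in time $O(2^{\gamma_0\mu})$ distinguishes satisfiable 3-CNF formulas with $\mu$ clauses from those in which at most $(1-\eta)\mu$ clauses can be satisfied.

\begin{theorem}\label{thm:lower}
Consider models with $\Y(x)=\{0,1\}^v$ and $d(y,y')=1(y\ne y')$, whose features are monomials of degree one or two and satisfy $H(x,y,y')\ge|y-y'|$. Under randomized Gap-ETH there is $\gamma>0$ such that no algorithm running in time $2^{\gamma\norm{w}_2^2}\,\mathrm{poly}(v+\ell)$ can, given the model, $w$ and $y$, output with probability $2/3$ a set $T$ that satisfies, for some $\alpha\ge1$,
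\[
\E_{w'\sim Q(w)}\,d(y,f_{w'}(x))\le\max_{\yh\in T}\ d(y,\yh)\,1\big(m(x,y,\yh,w)\le H(x,y,\yh)\big)+\frac12 .
\]
\end{theorem}

These models allow $\kappa=1$. Any proposal obeying a bound like eq.~\eqref{eq:HJ} or eq.~\eqref{eq:main} would give such a set: let $D$ be a point mass, take $n$ polynomially large, and pool the $n$ sampled sets. In particular, under Gap-ETH no polynomial-time proposal is valid on all pairwise models with the $O(\norm{w}_2^2\log n)$ draws of \cite{HJ}.

Our training proposal uses the label, as does that of \cite{GH}. To see why, take $\Y(x)=\{0,1\}^v$ and $d=|y-y'|/v$, and suppose that $F$ has a unique maximizer $z^*$. Let $D$ be the point mass whose label is the complement of $z^*$. For large $\alpha$ the Gibbs distortion exceeds $1-1/(2v)$, while the sampled loss is at most $1-1/v$ unless $z^*$ is drawn. A proposal that ignores the label and has a remainder below $1/(2v)$ must therefore perform exact inference.

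\paragraph{Previous Work.}
The closest results are \cite{HJ} and two sequels. Bello and Honorio \cite{BH} add latent variables, keeping sparsity and analogues of (i)--(iii). Ghoshal and Honorio \cite{GH} treat Gumbel perturbations and sparse parameters. They assume that the proposal finds outputs that outscore the label whenever the label is not optimal, whereas we prove the search guarantee that we use. Learning with relaxations or with approximation oracles is analyzed in \cite{KP,FJ,LB}. Our statistical tools are known: Gaussian posteriors and margins \cite{LS,McA}, union bounds over outputs \cite{BH}, and the sensitivity of the features \cite{LHG}.

The search builds on approximation schemes for dense and low-rank problems \cite{AKK,FK,FKKV,OT}, which guess a low-dimensional summary of the optimum. Koehler, Lee and Risteski \cite{KLR} combine a search over large eigendirections with local dynamics in order to sample Ising models. A Gap-ETH lower bound in terms of the Frobenius norm appears in \cite{JKR} for the free energy. An additive error at the scale of the whole instance, as in the classical schemes, would miss violations close to the label. We need an error proportional to the radius on every sphere, under the combinatorial constraint, with one set of seeds for all $w$. The decoder $\tilde f_w$ follows the idea of certified algorithms \cite{MM}, and Claim~\ref{clm:trees} uses the weight-packing device of \cite{PY}.

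\paragraph{Concluding Remarks.}
A maximum over random outputs can certify the distortion of an intractable decoder, with no statistical cost for the sampling. Our guarantee concerns the searches described here, and we prove nothing about the uniform restarts of \cite{Z14,Z15}. The constants in the exponent are far too large for direct use, and we report no experiments. We also analyze only the evaluation of the objective and not its minimization. It remains open whether directed spanning trees can be handled in time $2^{O(J)}$ times a polynomial, and what can be done for acyclic graphs with no given node order.

\appendix
\section{Detailed Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:all}}

We use the following form of the PAC-Bayes theorem.

\begin{lemma}\label{lem:pb}
Fix a loss $\psi(w',x,y)\in[0,1]$. With probability at least $1-\delta/2$, for all $w$, $\alpha$ and $a\ge0$,
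\[
\frac1n\sum_{(x,y)\in S}\E_{w'\sim Q(w)}\psi(w',x,y)\le a+\frac1n
\quad\Longrightarrow\quad
\E_{(x,y)\sim D}\,\E_{w'\sim Q(w)}\psi(w',x,y)\le B(a).
\]
\end{lemma}
\begin{proof}
Let $\hat p$ and $p$ be the empirical and expected losses of a posterior $Q$. For $n\ge8$ and a fixed prior $P$, Maurer \cite{Mau} shows that with probability at least $1-\delta'$, all $Q$ satisfy
\[
\mathrm{kl}(\hat p\|p)\le\frac{KL(Q\|P)+\log(2\sqrt n/\delta')}n,
\]
where $\mathrm{kl}$ is the binary relative entropy. For $P=N(0,I)$, $Q=Q(w)$ and $\delta'=\delta/2$, the right side is $C$. Pinsker's inequality gives $p\le\hat p+\sqrt{C/2}$. The inequality $\mathrm{kl}(\hat p\|p)\ge(p-\hat p)^2/(2p)$, valid for $p\ge\hat p$, gives $p\le\hat p+\sqrt{2\hat pC}+2C$. Both bounds increase with $\hat p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $w'=\alpha w+g$ and $\yh=f_{w'}(x)$. Since $\yh$ scores at least as high as $y$ under $w'$,
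\[
\alpha\,m(x,y,\yh,w)\le g\cdot(\phi(x,\yh)-\phi(x,y)).
\]
By eq.~\eqref{eq:adm}, with probability at least $1-1/n$ we get $m(x,y,\yh,w)\le\frac\kappa2|y-\yh|$, and hence $d(y,\yh)\le M_{\kappa/2}(w,x,y)$. Thus $\E_{w'}d(y,f_{w'}(x))\le M_{\kappa/2}(w,x,y)+1/n$. Apply Lemma~\ref{lem:pb} to $\psi=d(y,f_{w'}(x))$, which depends on neither $\alpha$ nor $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Given $(w,x,y,\kappa)$, say that a seed $(t,\xi,s)$ \emph{matches} $z^*\in\Y(x)$ if
\[
|z^*-y|=t,\qquad z^*_{i_p}=s_p\ \text{ for all }p\le h,\qquad\norm{z^*-c}_G^2\le2\eps^2t .
\]
The first lemma shows that a matching seed is enough, and the second shows that one is always available.

\begin{lemma}[Local search]\label{lem:local}
If the seed matches $z^*$, then Algorithm~\ref{alg} returns $z\in\Y_t$ with $F(z)\ge F(z^*)-\kappa t/2$.
\end{lemma}
\begin{proof}
Every point of $\Y_t$ is a vertex of $\conv\Y_t$. The objective in line~4 is affine in $z$, and a vertex that does not maximize an affine function has a better adjacent vertex. By Assumption~\ref{asm:edges}, line~4 therefore ends at a maximizer. Since $z^*$ agrees with all $h$ bits, so does this maximizer. Line~5 preserves these bits, so the returned $z$ agrees with $z^*$ on all heavy elements. We may assume $z\ne z^*$.

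\emph{Decomposition into local changes.} Fixing the coordinates on which $z$ and $z^*$ agree defines a face of $\conv\Y_t$ that contains both. A polytope lies in the cone spanned by its edges at any vertex. Hence $z^*-z=\sum_j\nu_je_j$, where $\nu_j\ge0$ and each $z+e_j$ is adjacent to $z$ in this face, and so in $\conv\Y_t$. Each $e_j$ is a local change that touches no heavy element. On $\{0,1\}^v-z$, the function $u\mapsto|u|$ coincides with the linear function $u\mapsto\sum_i(1-2z_i)u_i$. Therefore
\begin{equation}\label{eq:conformal}
\sum_j\nu_j|e_j|=|z^*-z|\le2t .
\end{equation}

\emph{Curvature.} For $z+u\in\Y(x)$, put $R(u)=\Psi(z+u)-\Psi(z)-\nabla\Psi(z)\cdot u$. Assumption~\ref{asm:G} gives
\begin{equation}\label{eq:R}
-\norm{u}_2\norm{u}_G-\frac{\norm{u}_G^2}{2\eps}\ \le\ R(u)\ \le\ \norm{u}_2\norm{u}_G-\frac{\norm{u}_G^2}{2\eps}\ \le\ \frac\eps2\norm{u}_2^2=\frac\eps2|u| .
\end{equation}
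Each $e_j$ has at most $q$ nonzero entries, none of them heavy. By the triangle inequality,
\[
\norm{e_j}_G\le|e_j|\,\eps/\sqrt q\le\eps\sqrt{|e_j|},
\]
and so $R(e_j)\ge-\frac32\eps|e_j|$. When line~5 stops, $\Psi(z+e_j)-\Psi(z)\le\eps/2\le\eps|e_j|/2$. Together these give $\nabla\Psi(z)\cdot e_j\le2\eps|e_j|$. By eqs.~\eqref{eq:conformal} and~\eqref{eq:R},
\[
\Psi(z^*)-\Psi(z)=\sum_j\nu_j\nabla\Psi(z)\cdot e_j+R(z^*-z)\le\tfrac52\eps|z^*-z|\le5\eps t .
\]
Finally, $F(z)\ge\Psi(z)$, and $\Psi(z^*)\ge F(z^*)-\eps t$ because the seed matches. Hence $F(z)\ge F(z^*)-6\eps t$, and $6\eps=\kappa/2$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
With probability at least $1-\delta/(2n)$, a sequence of independent seeds has the following property. For all $w$, $x$, $\kappa$, $y\in\Y(x)$ and $z^*\in\Y(x)\setminus\{y\}$, one of the first $N_K$ seeds matches $z^*$.
\end{lemma}
\begin{proof}
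\emph{A fixed family of boxes.} A \emph{type} is a tuple of integers $(h,j_1,\dots,j_k)$ with $0\le h,k\le v$ and all $j_i\ge1$. Its \emph{level} is $K=h+\sum_ij_i$. There are at most $2^K$ types of level $K$, because $(h+1,j_1,\dots,j_k)$ is a composition of $K+1$. A \emph{box} of this type is a set of seeds obtained by prescribing $t$, the bits $s_1,\dots,s_h$, and the integers $\lfloor2^{j_i}\xi_i\rfloor$ for $i\le k$.

Call a box \emph{large} if its probability is at least $16^{-K}/v$. Boxes of one type are disjoint, so there are at most $v\,32^K$ large boxes of level $K$. Each is missed by the first $N_K$ seeds with probability at most $e^{-5K}\delta/(4nv)$. The probability that this happens to some large box of some level is at most
\[
\frac\delta{4n}\sum_{K\ge0}(32e^{-5})^K\le\frac\delta{2n}.
\]

\emph{A large box of matching seeds.} Fix $w,x,\kappa,y,z^*$, and take the type $(h,j_1,\dots,j_k)$ defined in Section~\ref{sec:random}. Put $t=|z^*-y|$ and $a_i=\sqrt{k/t}\;U_i\cdot(z^*-y)$ for $i\le k$. Then $\norm{a}_2\le\sqrt k$. Consider the box with this $t$, with $s_p=z^*_{i_p}$, and with $\lfloor2^{j_i}\xi_i\rfloor=\lfloor2^{j_i}a_i\rfloor$. In this box $\lambda_i(a_i-\xi_i)^2\le\lambda_i4^{-j_i}\le\eps^2$, so
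\[
\norm{z^*-c}_G^2=\sum_{i\le k}\lambda_i\frac tk(a_i-\xi_i)^2+\sum_{i>k}\lambda_i\big(U_i\cdot(z^*-y)\big)^2\le\eps^2t+\eps^2t .
\]
Thus all its seeds match $z^*$.

In the box we also have $|a_i-\xi_i|\le1/2$, so $\norm{(\xi_1,\dots,\xi_k)}_2\le\frac32\sqrt k$. The Gaussian density of $(\xi_1,\dots,\xi_k)$ there is at least $(\sqrt{2\pi}\,e^{9/8})^{-k}\ge8^{-k}$. As $k\le J$, the box has probability at least $2^{-h}2^{-J}8^{-k}/v\ge16^{-K}/v$, so it is large. The argument includes $k=0$, where the first sum is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta/2$, all $n$ seed sequences have the property in Lemma~\ref{lem:cover}. By Lemma~\ref{lem:local}, such a sequence guarantees the following for all $w,x,y,\kappa$:
\begin{equation}\label{eq:sphere}
\text{for all }t\ge1\text{ and }z^*\in\Y_t,\text{ some }z\in T_\kappa(w,x,y)\cap\Y_t\text{ has }F(z)\ge F(z^*)-\kappa t/2 .
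\end{equation}
Suppose that $M_{\kappa/2}(w,x,y)>0$, and let $z^*$ attain it. Then $t=|z^*-y|\ge1$ and $F(y)-F(z^*)\le\kappa t/2$. The output $z$ in eq.~\eqref{eq:sphere} has $m(x,y,z,w)\le\kappa|y-z|$. It also has $d(y,z)=d(y,z^*)$, since both lie on the same sphere. This proves the first inequality in eq.~\eqref{eq:sandwich}, and the second holds because $T\subseteq\Y(x)$. Intersecting with the event of Theorem~\ref{thm:all} and using the monotonicity of $B$ gives eq.~\eqref{eq:main}.

Line~4 makes at most $h$ changes. The range of $\Psi$ on $\Y_t$ is at most $\Omega+\lambda_1(2t+2\norm{c-y}_2^2)/(2\eps)$. Since $\E[\norm{c-y}_2^2\mid t]\le t\le v$, its expectation is at most $\Omega+2v\lambda_1/\eps$. Each change in line~5 gains more than $\eps/2$, which gives the stated count.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

\begin{proof}
With probability at least $1-1/n$, the seeds of the decoder satisfy eq.~\eqref{eq:sphere} for all reference outputs and margins. Let $z=\tilde f_w(x)$, let $y\ne z$ be feasible, and put $t=|y-z|$. Apply eq.~\eqref{eq:sphere} with reference $z$ and margin $\kappa/4$. It gives $z'\in T_{\kappa/4}(w,x,z)$ with $|z'-z|=t$ and $F(y)\le F(z')+\kappa t/8$. The decoder stopped at $z$, so $F(z')\le F(z)+\kappa t/8$. Hence $m(x,y,z,w)\le\kappa t/4$, and $d(y,z)\le M_{\kappa/4}(w,x,y)$. The exact decoder satisfies the same inequality, because $m(x,y,f_w(x),w)\le0$. It remains to show that
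\[
\E_D\,M_{\kappa/4}(w,x,y)\le B(\Lh_\kappa(w))+1/n .
\]

Let $\psi(w',x,y)=M_{3\kappa/8}(w'/\alpha,x,y)$. For $w'=\alpha w+g$,
\[
m(x,y,\yh,w'/\alpha)-m(x,y,\yh,w)=g\cdot(\phi(x,y)-\phi(x,\yh))/\alpha .
\]
Since $(\alpha,\kappa/4)$ is admissible, with probability at least $1-1/n$ this difference is at least $-\frac\kappa8|y-\yh|$ for all $\yh$. In that case $\psi\le M_{\kappa/2}(w,x,y)$. By the symmetry of $g$, with probability at least $1-1/n$ the difference is at most $\frac\kappa8|y-\yh|$ for all $\yh$. In that case $\psi\ge M_{\kappa/4}(w,x,y)$. Therefore
\[
M_{\kappa/4}(w,x,y)-\frac1n\le\E_{w'\sim Q(w)}\psi(w',x,y)\le M_{\kappa/2}(w,x,y)+\frac1n .
\]
Eq.~\eqref{eq:sandwich} holds with probability at least $1-\delta/2$ over the training seeds. Combining it with Lemma~\ref{lem:pb} for this $\psi$ and $a=\Lh_\kappa(w)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

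\begin{proof}
Take a 3-CNF formula with $\mu$ clauses and at most $3\mu$ variables $a_j$. Introduce a bit $u_{ip}$ for the $p$th literal $l_{ip}(a)\in\{a_j,1-a_j\}$ of clause $i$. For $z=(u,a)$, put
\[
F_0(z)=\sum_i\Big(\sum_pu_{ip}\,l_{ip}(a)-\sum_{p<p'}u_{ip}u_{ip'}\Big).
\]
For fixed $a$, the maximum over $u$ is the number of satisfied clauses. Also, $F_0(z)\le|z|$. Add one more bit $z_0$, let $\Lambda=40/\eta$, and define
\[
F(z_0,z)=\Lambda\Big(F_0(z)-2(1-z_0)|z|-(1-\eta/2)\mu z_0\Big),\qquad y=0 .
\]
The features are the coordinates of $z$, the quadratic monomials of $F$, and $\mu$ copies of $z_0$ that share its coefficient equally. There are at most $6\mu+12\mu+\mu=19\mu$ of them. All weights are at most $2\Lambda$ in absolute value, so $\norm{w}_2^2\le76\Lambda^2\mu$. Every coordinate is a feature, so $H$ dominates the distance between outputs. Since $\phi(x,y)=0$, we have $m(x,y,\yh,w)=-F(\yh)$, and $H(x,y,\yh)$ counts the nonzero features of $\yh$.

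Suppose that at most $(1-\eta)\mu$ clauses can be satisfied, and let $\yh=(z_0,z)\ne0$. If $z_0=1$, then $m\ge\Lambda\eta\mu/2=20\mu>H$. If $z_0=0$, then every nonzero quadratic feature contains some $u_{ip}$, and each $u_{ip}$ lies in at most three of them. Hence $H\le4|z|<\Lambda|z|\le m$. The maximum in the theorem is therefore zero for every $T$.

Suppose instead that the formula is satisfiable. Then some $\yh$ has $F(\yh)=20\mu$ and $\norm{\phi(x,\yh)}_2^2\le19\mu$. For every $\alpha\ge1$,
\[
\P[f_{w'}(x)=y]\le\P[w'\cdot\phi(x,\yh)\le0]\le e^{-400\mu/38}<1/2 .
\]
Any $T$ that satisfies the inequality of the theorem then has a positive maximum.

Evaluating the maximum thus distinguishes the two cases in time $2^{76\gamma\Lambda^2\mu}\,\mathrm{poly}(\mu)$. This contradicts Gap-ETH when $76\gamma\Lambda^2<\gamma_0$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:adm}}

\begin{proof}
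In case (a), an output at distance $t\ge1$ satisfies the strict inequality in eq.~\eqref{eq:adm} with probability at most $e^{-\alpha^2\kappa^2t/(8\sigma^2)}\le(2nv)^{-t}$. There are at most $v^t$ such outputs, and $\sum_{t\ge1}(2n)^{-t}\le1/n$. In case (b), $\norm{g}_\infty\le\sqrt{2\log(2n\ell)}$ with probability at least $1-1/n$, and H\"older's inequality applies.
\end{proof}

\subsection{Proof of Claim~\ref{clm:false}}

\begin{proof}
Let $D$ be a point mass at $(x,y)$, with four feasible outputs. Take $\ell=45$ and $\mathfrak s=3$, and let every feature but the first equal $1$ on all outputs. The remaining data are:
\[
\begin{array}{l|cccc}
\text{output}&y&y^{(1)}&y^{(2)}&y^{(3)}\\\hline
\text{first feature}&2&1&3&4\\
\text{distortion from }y&0&1&1/2&1\\
\text{proposal probability}&n^{-2}&1/2-n^{-2}&1/2-n^{-2}&n^{-2}
\end{array}
\]
Distortion one has probability $1/2$, the mean normalized difference has norm $n^{-2}$, and the proposal does not depend on $w$. So (i)--(iii) hold.

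Let $w=(2,0,\dots,0)$. The decoder returns $y^{(3)}$ whenever $w'_1>0$. Since $\alpha_0\to\infty$, we get $L(Q(w),D)\to1$. The output $y^{(1)}$ has $m=2>1=H$ and incurs no loss. Thus $\Lh_H(w)\le1/2$ unless $y^{(3)}$ is drawn for some training pair, which has probability at most $\lceil64\log n\rceil/n$. All other terms on the right side of eq.~\eqref{eq:HJ} tend to zero.
\end{proof}

\subsection{Proof of Claim~\ref{clm:matroid}}

\begin{proof}
Adjacent vertices of a matroid base polytope $P$ differ by the exchange of one element for another \cite{GGMS}. Put $\pi(\zeta)=\sum_{i:y_i=0}\zeta_i$, so that $|z-y|=2\pi(z)$ for bases $z$. Only even $t$ occur. Let $P_t=P\cap\{\pi=t/2\}$. As $P_t$ is a hyperplane section, each of its $j$-dimensional faces lies in a face of $P$ of dimension at most $j+1$.

A vertex of $P_t$ is therefore a vertex of $P$ or an interior point of an edge of $P$. At the ends of an edge, $\pi$ takes integer values that differ by at most one. If $\pi=t/2$ at an interior point, then the whole edge lies in $P_t$, and the point is not a vertex. Hence $P_t=\conv\Y_t$.

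An edge of $P_t$ lies in a face of $P$ of dimension at most two. Such a face projects injectively onto at most two coordinates, so it has at most four vertices. Any two of them are joined by at most two edges of $P$, and so differ in at most four coordinates.

To reach $\Y_t$, start at $y$ and make exchanges that increase $\pi$ by one. Such an exchange exists until $\pi$ is maximal, so this also detects an empty sphere. For $\Y(x)=\{0,1\}^v$, flipping the coordinates in $y$ maps $\Y_t$ to the bases of a uniform matroid, which gives $q=2$. In both cases there are at most $v^q$ local changes to examine.
\end{proof}

\subsection{Proof of Claim~\ref{clm:trees}}

\begin{proof}
Let $A$ be the $k\times v$ matrix with rows $\sqrt{\lambda_i}\,U_i^\top$. Round its entries to the nearest multiples of $\eps/v$ to obtain $\tilde A$. The Frobenius norm of $A-\tilde A$ is at most $\eps/2$. Partition $\Y_t$ into classes according to the value of $\tilde Az$. If $u$ is the difference of two trees in one class, then $\tilde Au=0$, and
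\[
\norm{u}_G^2\le\norm{Au}_2^2+\eps^2\norm{u}_2^2\le\tfrac54\eps^2\norm{u}_2^2 .
\]
As $\norm{u}_2^2\le2t$, the error in Assumption~\ref{asm:G} is at most $\sqrt5\,\eps t$ within a class.

In each nonempty class, choose a tree $z^0$ and round the entries of $\nabla F(z^0)$ to the nearest multiples of $\eps$. Let $z^1$ maximize the rounded linear function over the class. For any $z^*$ in the class,
\[
F(z^*)-F(z^1)\le\nabla F(z^0)\cdot(z^*-z^1)+2\sqrt5\,\eps t\le(1+2\sqrt5)\eps t\le\kappa t/2 .
\]
The best $z^1$ over all classes is the required tree. This gives eq.~\eqref{eq:sphere}, which is the only property of the search used to prove eqs.~\eqref{eq:sandwich} and~\eqref{eq:main} and Theorem~\ref{thm:test}.

For the running time, each step asks for a tree with prescribed values of at most $k+2$ integer linear forms. These are the rows of $(v/\eps)\tilde A$, the form $\sum_i(1-2y_i)z_i$, and the rounded gradient divided by $\eps$. Row $i$ has entries of size at most $v2^{j_i}$. All trees have the same number of arcs, so we can shift the coefficients to be nonnegative. We then pack the forms into one weight, as the digits of a mixed-radix integer. The product of the radices is at most
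\[
(3v^2)^k\,2^J\cdot O\big(v^2(1+\Gamma/\eps)\big)=v^{O(J+1)}(1+\Gamma/\kappa).
\]
A directed spanning tree of exactly prescribed total weight can be found, or shown not to exist, in time polynomial in $v$ and the largest integer weight \cite{BP}. Trying all roots and all target values gives the claim.
\end{proof}

\subsection{Proof of Claim~\ref{clm:poly}}

\begin{proof}
For $1\le p<a$, let $A_p$ have rows indexed by the sets $V$ of size $p$, with $(A_p)_{V,i}=\theta_{V\cup\{i\}}$ for $i\notin V$ and zero otherwise. Put
\[
\omega_p=\frac{p\,b^{p-1}}{(p-1)!},\qquad G=\frac{a-1}4\sum_p\omega_pA_p^\top A_p .
\]
Each $\theta_V$ with $|V|=p+1$ occurs $p+1$ times in $A_p$, which gives the trace.

Let $\zeta\in\conv\Y(x)$, so that $\norm{\zeta}_2^2\le b$. Differentiating twice,
\[
u^\top\nabla^2F(\zeta)u=\sum_p(A_pu)\cdot r_p,\qquad(r_p)_V=\sum_{j\in V}u_j\prod_{i\in V\setminus\{j\}}\zeta_i .
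\]
By the Cauchy--Schwarz inequality,
\[
\norm{r_p}_2^2\le p\norm{u}_2^2\sum_{|V'|=p-1}\ \prod_{i\in V'}\zeta_i^2\le\omega_p\norm{u}_2^2 .
\]
Hence $|u^\top\nabla^2F(\zeta)u|\le\norm{u}_2\sum_p\sqrt{\omega_p}\,\norm{A_pu}_2\le2\norm{u}_2\norm{u}_G$. Taylor's theorem on the segment from $z$ to $z'$ gives Assumption~\ref{asm:G}.
\end{proof}

\subsection{Proof of Claim~\ref{clm:dense}}

\begin{proof}
Let $t=|y-y'|>0$. Passing from $y$ to $y'$ removes $t/2$ nodes and adds $t/2$ nodes. Let $E_-$ and $E_+$ count the induced edges that are lost and gained, so that $H=E_-+E_+$.

(a) Each removed node loses at least $\rho v$ edges, and each edge is counted at most twice. Thus $H\ge E_-\ge\rho vt/4=\kappa t$. By Claim~\ref{clm:poly}, $\tr G\le W^2v^2/4$. Now apply eq.~\eqref{eq:K} with $q=4$.

(b) For any two outputs, $\norm{\phi(x,y)-\phi(x,y')}_2^2=H\le vt$. So Claim~\ref{clm:adm}(a) applies with $\sigma^2=v$. Under the stated conditions,
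\[
\alpha_0^2\ge2\log(2n/W^2)\ge\log(2n)\ge\frac{128(1+\log v)\log(2n)}{\rho^2v}\ge\frac{128\log(2nv)}{\rho^2v}.
\]

(c) Here $E_+<\rho vt/12\le E_-/3$. Hence $m=2(E_--E_+)>E_-+E_+\ge\kappa t$ for every $y'\ne y$.
\end{proof}

\end{document}
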